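# The bias of robust factor analysis when cells are replaced at random

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much bias outlying cells must cause in factor analysis. The clean data are normal with bounded parameters. The positions and values of the replaced cells are unknown, but independent of the clean data. We construct two scatter estimators to which principal factor analysis can be applied.

The first requires covariances that are bounded away from zero. It is root-$n$ consistent if fewer than half of the cells in each row are replaced and each pair of variables is clean with positive probability, even if no row is clean. The fraction one half is sharp.

The second applies when cells are replaced independently of each other and of the outlying values, with probability at most $\varepsilon$. Here $\varepsilon$ must lie below a small constant that does not depend on the dimension. Suppose that every variable belongs to a group of $d\ge3$ variables whose covariances exceed a positive constant, as for the indicators of a factor. Then the minimax bias of the scatter matrix lies between $\frac12(\varepsilon/2d)^d$ and $(C\varepsilon/d)^{d-1}$, whereas earlier bounds were of order $\varepsilon$. Computation is not addressed.

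## 1. Introduction

Factor analysis explains the correlations between $p$ variables by $k$ latent factors. It is usually carried out by estimating a scatter matrix and then decomposing it. Pison et al. [12] made this procedure resistant by combining the minimum covariance determinant (MCD) estimator with principal factor analysis (PFA). They showed that the influence function is then bounded, and that it vanishes at distant points when correlations are analyzed.

Their method discards entire rows, although each outlying row in their simulations has only one bad cell. Alqallaf et al. [2] later introduced a model for such outliers, in which cells are replaced independently of the clean data. If each cell is replaced independently with probability $\varepsilon$, only a fraction $(1-\varepsilon)^p$ of the rows stays clean, so rowwise methods fail in high dimensions. Several remedies have been proposed (see, e.g., [1,13] and the review [8]). The best error bound known to us in this model is that of Loh and Tan [11], which is of order $\varepsilon+\sqrt{(\log p)/n}$ for each entry of the scatter matrix.

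By the argument of Huber [7], the term $\varepsilon$ is unavoidable for a variable that is uncorrelated with all others. But factor analysis is concerned with correlated variables. For correlated normal data we will see that the unavoidable bias is of a much smaller order, and that it can decrease when variables are added.

Section 2 describes the model and shows how the accuracy of a scatter estimate passes to PFA. In Section 3 the pattern of outlying cells is arbitrary and the covariances are nonzero. We find that, as long as some rows are clean, only completely replaced rows need cause any bias. In particular, the influence of an outlying cell can be made exactly zero, whether it is far away or not. If fewer than half of the cells of each row are replaced, clean pairs of cells suffice.

Section 4 contains the main result. For independently replaced cells and small $\varepsilon$, groups of $d$ positively correlated variables reduce the minimax bias to roughly $(\varepsilon/d)^d$. Groups of size $\log n$ already give the parametric rate up to logarithmic factors. Section 5 applies the results to two models from [12]. The longer proofs are in the appendix.

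Our estimators are of the minimum distance type [4]. Characteristic functions were used by Jin and Cai [9] and by Kotekal and Gao [10] to remove a different kind of contamination from univariate normal data. Eliminating independent errors through joint cumulants goes back to Geary [5]. We also use two theorems on chromatic polynomials [6,15], through an expansion that is familiar from the theory of repulsive gases [14].

## 2. The factor analysis model with outlying cells

The clean observation $Y$ follows the normal factor model $N_p(\mu,\Sigma)$ with
$$\Sigma=\Lambda\Lambda'+\Psi, \tag{2.1}$$
where $\Lambda$ is $p\times k$ and $\Psi$ is diagonal and nonnegative. We write $\theta=(\mu,\Sigma)$ and $\varphi_\theta(u)=\exp(i\mu'u-u'\Sigma u/2)$. The norm $\|\cdot\|$ is the largest absolute entry. Fix $K\ge1$, and let $\Theta$ consist of all $\theta$ with $\|\theta\|\le K$ and $\Sigma$ positive semidefinite. We assume throughout that $\theta\in\Theta$.

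Following [2], we observe
$$X_j=\begin{cases}Y_j,& j\notin B,\\ Z_j,& j\in B,\end{cases}\qquad (B,Z)\text{ independent of }Y. \tag{2.2}$$
Here $B$ is a random set of variables and $Z$ is an arbitrary random vector. Their distribution is unknown, and $Z$ need not have moments. Let $H$ be the distribution of $X$, with characteristic function $\varphi_H$.

We speak of *independent contamination* if moreover the events $\{j\in B\}$ are independent, with probabilities $\varepsilon_j$, and $Z$ is independent of $B$. The components of $Z$ may still be dependent. For instance, $Z$ may follow another factor model.

The data are $n$ independent copies of $X$. In addition, a fraction $\gamma$ of the rows may be altered in any way whatsoever. Let $\varphi_n$ be the empirical characteristic function of the result. For integers $d\le p$ and $M$, let $\mathcal U$ be the set of vectors with at most $d$ nonzero entries, all of them multiples of $1/M$ in $[-M,M]$. Put
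$$\Delta=\max_{u\in\mathcal U}|\varphi_n(u)-\varphi_H(u)|.$$
Since $|\mathcal U|\le(3M^2p)^d$, Hoeffding's maximal inequality gives
$$E\Delta\le2\gamma+4\sqrt{d\log(3M^2p)/n}. \tag{2.3}$$
Our estimators depend on the data only through $\varphi_n$ on $\mathcal U$. Replacing $\varphi_n$ by $\varphi_H$ gives the corresponding functionals, for which $\Delta=0$. The error of such a functional is called its bias.

**Example 1.** A simple formula shows why correlation helps. Take $p=2$ and independent contamination, and put $V(s,t)=\varphi_H(s,t)-\varphi_H(s,0)\varphi_H(0,t)$. Let $V_Z$ be the same expression for $Z$. Then
$$V(s,t)=(1-\varepsilon_1)(1-\varepsilon_2)\varphi_\theta(s,0)\varphi_\theta(0,t)(e^{-\sigma_{12}st}-1)+\varepsilon_1\varepsilon_2V_Z(s,t).$$
If $\sigma_{12}\ne0$, it follows that
$$\log|V(1,-1)/V(1,1)|=\sigma_{12}+O(\varepsilon_1\varepsilon_2)$$
as the rates tend to zero, uniformly in $Z$. If $Z_1$ and $Z_2$ are independent, the remainder vanishes for all $\varepsilon_1,\varepsilon_2<1$.

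Given a scatter estimate $\hat\Sigma$, PFA minimizes the Frobenius norm $\|\hat\Sigma-\hat\Lambda\hat\Lambda'-\hat\Psi\|_F$ over $p\times k$ matrices $\hat\Lambda$ and nonnegative diagonal $\hat\Psi$, as in [12]. The next perturbation bounds allow us to concentrate on $\hat\Sigma$.

**Proposition 1.** *Let $\|\hat\Sigma-\Sigma\|\le\delta$.*

(a) *Suppose that after deleting any row, $\Lambda$ still contains two disjoint sets of rows of rank $k$ (the condition of Anderson and Rubin [3]). Then $\|\hat\Lambda\hat\Lambda'-\Lambda\Lambda'\|+\|\hat\Psi-\Psi\|\le C\delta$, where $C$ depends on $\Lambda$, $\Psi$ and $K$.*

(b) *If all eigenvalues of $\Lambda'\Lambda$ are at least $64\max(K,p\delta)$, then $p^{-1}\|\hat\Lambda\hat\Lambda'-\Lambda\Lambda'\|_F\le4\delta$.*

## 3. Arbitrary patterns of outlying cells

### 3.1. The estimator

Let $\Theta^*$ be the part of $\Theta$ where all $|\sigma_{jl}|\ge1/K$. For almost every loading matrix, $\theta$ lies in $\Theta^*$ when $K$ is large enough. For a set $A$, let $u_A$ be $u$ with its entries outside $A$ set to zero. If $u$ is supported in $J$, then (2.2) gives
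$$\varphi_H(u)=\sum_{A\subset J}\varphi_\theta(u_A)\,E\big[1\{J\setminus B=A\}\exp(iu_{J\setminus A}'Z)\big]. \tag{3.1}$$
We drop the term $A=\emptyset$ and treat the other expectations as unknown. Thus $\hat\theta$ minimizes
$$\max_{|J|=d}\ \max_{u\in\mathcal U,\ u=u_J}\Big|\varphi_n(u)-\sum_{\emptyset\ne A\subset J}\varphi_\theta(u_A)\,g_{J,A}(u_{J\setminus A})\Big| \tag{3.2}$$
over $\theta\in\Theta^*$ and complex functions $g_{J,A}$ bounded by 1. This is a continuous criterion on a compact set of finite dimension, and any measurable minimizer may be used.

Let $\theta_J$ denote the parameters of the variables in $J$, and put
$$\pi_J=P(B\cap J=\emptyset),\qquad \beta_d=\max_{|J|=d}P(J\subset B).$$

**Theorem 1.** *Let $2\le d\le p$ and $\theta\in\Theta^*$. There are $M$ and $C$, depending only on $d$ and $K$, such that for every distribution of $(B,Z)$ and every set $J$ of $d$ variables,*
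$$\pi_J\,\|\hat\theta_J-\theta_J\|\le C(\beta_d+\Delta).$$

For $d=p$ the bias is at most $C\beta_p$ divided by the probability of a clean row. So a row that retains even one clean cell is harmless.

The order $\beta_p$ is correct for every distribution of $B$, by the argument of [7]. Take two clean distributions whose difference has total variation norm at most $2\beta_p$, and put $Z=0$ unless all cells are replaced. The two resulting subprobability measures also differ by at most $2\beta_p$. The remaining mass $\beta_p$ can be chosen to make them equal.

**Corollary 1.** *Let $\theta\in\Theta^*$. Suppose that always $|B|\le s$, and that $P(j\notin B,\ l\notin B)\ge\alpha>0$ for all pairs $j,l$. If $1\le s<p/2$ and $d=s+1$, then*
$$E\|\hat\theta-\theta\|\le\frac{C}{\alpha}\Big(\gamma+\sqrt{\frac{\log p}{n}}\Big),$$
*where $C$ depends only on $s$ and $K$. If $3\le p\le2s$ and $\alpha\le1/6$, any two values of $\theta$ can produce the same $H$.*

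*Proof.* We have $\beta_d=0$. Add $s-1$ randomly chosen variables to the pair $j,l$. Given that the pair is clean, they are all clean with probability at least $\binom{p-2-s}{s-1}/\binom{p-2}{s-1}\ge4^{-s}$. Hence some $J$ containing the pair has $\pi_J\ge4^{-s}\alpha$, and Theorem 1 and (2.3) apply.

For the converse, let $B$ be uniform on the sets of size $\lfloor p/2\rfloor$ or $\lceil p/2\rceil$, and let $Z$ be independent of $B$ and normal with the second parameter. Each pair is clean with probability at least $1/6$. Interchanging $Y$ and $Z$ does not change $H$. ∎

### 3.2. The influence function

Suppose that in a fraction $t<1$ of the rows, fewer than $d$ cells are replaced by fixed values. Then $\beta_d=0$ and $\pi_J\ge1-t$, so the functional returns $\Sigma$ exactly. Under independent contamination with rate $\varepsilon$ its bias is $O(\varepsilon^d)$, so the cellwise influence function of [2] is identically zero. A casewise contamination of mass $t$ moves the functional by at most $Ct$. All three statements carry over to PFA under the condition of Proposition 1(a).

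## 4. The bias under independent contamination

### 4.1. An upper bound

The constant in Theorem 1 depends on $d$ in an uncontrolled way. It therefore says nothing about adding variables while $\varepsilon$ stays fixed. For this we use the independence of the cells.

We call a set of variables a *battery* if there are signs $s_j=\pm1$ with $s_js_l\sigma_{jl}\ge1/K$ for all $j\ne l$ in the set. Factor models produce batteries naturally. Suppose that all communalities are at least $2/K$. For $k=1$ the variables then form a single battery. For general $k$, split the unit sphere into at most $5^k$ pieces of diameter at most 1. The variables whose loading directions fall in one piece form a battery, so fewer than $5^kd$ variables are not in a battery of size $d$.

Under independent contamination, for $u$ with support $S$, formula (3.1) becomes
$$\varphi_H(u)=\sum_{A\subset S}\ \prod_{j\in A}(1-\varepsilon_j)\prod_{j\in S\setminus A}\varepsilon_j\ \ \varphi_\theta(u_A)\,g(u_{S\setminus A}), \tag{4.1}$$
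where $g$ is the characteristic function of $Z$. Our second estimator minimizes the largest distance on $\mathcal U$ between $\varphi_n$ and the right-hand side of (4.1). The minimum is taken over $\theta\in\Theta$, rates $\varepsilon_j\in[0,\varepsilon_0]$, and complex functions $g$ on $\mathcal U$ with $|g|\le1$ and $g(0)=1$. The batteries and their signs need not be known.

**Theorem 2.** *There are constants $\varepsilon_0>0$, $M_1$ and $C$, depending only on $K$, with the following property. Let $3\le d\le p$ and $M=M_1d^3$. Suppose that every variable belongs to a battery of size $d$, and that the contamination is independent with all $\varepsilon_j\le\varepsilon\le\varepsilon_0$. Then*
$$\|\hat\theta-\theta\|+\max_j|\hat\varepsilon_j-\varepsilon_j|\le Cd^{12}\Delta+\Big(\frac{C\varepsilon}{d}\Big)^{d-1}. \tag{4.2}$$

The covariances between different batteries are unrestricted. The rates $\varepsilon_j$ are unknown and are estimated along with $\theta$.

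If batteries of size $d=\lceil\log n\rceil\ge3$ exist, then (2.3) and (4.2) give
$$E\|\hat\theta-\theta\|\le C(\log n)^{13}\Big(\gamma+\sqrt{\frac{\log p}{n}}\Big).$$
So a fixed small fraction of outlying cells costs only a logarithmic factor, although the probability of a clean row may be exponentially small in $p$.

The idea of the proof is that (4.1) is a product in an algebra of set functions, with one factor for $Y$ and one for $Z$. On a battery, the coefficients of the reciprocal of the first factor count acyclic orientations of a dense random graph. They grow like $d!$, whereas the coefficients of the second factor are at most $\varepsilon^d$.

### 4.2. A lower bound

The next result holds for arbitrary clean distributions. We write $\|\cdot\|_1$ for the total variation norm.

**Theorem 3.** *Let $d\ge2$ and $0<\varepsilon<1$. Let $G$ and $\tilde G$ be distributions on $\mathbb R^d$ with $\|G-\tilde G\|_1\le(\varepsilon/2d)^d$. Then there are distributions of $Z$ for which independent contamination with rate $\varepsilon$ turns $G$ and $\tilde G$ into the same $H$.*

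Take the one-factor models with $\Sigma=I+\mathbf 1\mathbf 1'$ and $\tilde\Sigma=I+(1+\delta)\mathbf 1\mathbf 1'$, where $\delta=(\varepsilon/2d)^d$. Their Kullback–Leibler divergence is at most $\delta^2/4$, so by Pinsker's inequality Theorem 3 applies. Every estimator then has expected error at least $\delta/2$ under one of them, whatever the sample size. We may also append an independent battery of further variables.

The *minimax bias* is the smallest worst-case value of $\|\hat\Sigma-\Sigma\|$ that a functional can achieve. We have obtained the following.

**Corollary 2.** *Let $K\ge3$, $d\ge3$, $0<\varepsilon\le\varepsilon_0$, and $p=d$ or $p\ge2d$. Over the factor models and contaminations allowed in Theorem 2,*
$$\frac12\Big(\frac{\varepsilon}{2d}\Big)^d\ \le\ \text{minimax bias}\ \le\ \Big(\frac{C\varepsilon}{d}\Big)^{d-1}.$$

For fixed $\varepsilon$, the logarithm of the minimax bias is therefore $-d\log d+O(d)$. For fixed $p$, Theorems 1 and 3 show that over $\Theta^*$ it has the exact order $\varepsilon^p$ as $\varepsilon\to0$.

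## 5. Examples

**Example 2.** The Monte Carlo study in [12] has $p=5$, $k=2$ and normally distributed loadings. Almost surely, all covariances are nonzero and the condition of Proposition 1(a) holds. In that study a large value was added to one cell of each outlying row. Suppose instead that the cell is overwritten, and that this happens in every row, at a uniformly chosen position.

No clean row is left for the MCD. Nevertheless, (3.2) with $d=2$ followed by PFA estimates $\Lambda\Lambda'$ and $\Psi$ at the rate $n^{-1/2}$. With two uniformly chosen cells in every row, the same holds for $d=3$. If up to three cells may be overwritten, consistency is impossible by Corollary 1.

**Example 3.** The influence functions in [12] were plotted at $\Sigma=I+\mathbf 1\mathbf 1'$ with $p=3$. Under independent contamination, the best attainable bias near this model is of order $\varepsilon^3$.

Now add further variables of the same kind, with $\varepsilon\le\varepsilon_0$ fixed. The MCD with coverage $3/4$ is forced to include contaminated rows once $(1-\varepsilon)^p<3/4$. In contrast, the functional of Section 4 with $d=p$ has bias at most $(C\varepsilon/p)^{p-1}$. For large $p$, Proposition 1(b) gives a bound of the same form for the root mean square error of $\hat\Lambda\hat\Lambda'$.

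## 6. Discussion

The results rest on two assumptions. One is normality of the clean data. Small departures from it in total variation are covered by $\Delta$, but other elliptical families are not treated. The other is that the outlying cells carry no information about $Y$. This excludes additive outliers, and it cannot simply be dropped. If $Z_1$ may depend on the other clean cells, the argument of [7] applied conditionally on those cells gives a bias of order $\varepsilon$ for the first specific variance. Outliers of these kinds are covered only through the fraction $\gamma$.

Our constants are poor, and the $\varepsilon_0$ given by the proof is very small. No method can work at $\varepsilon=1/2$, where $Y$ and $Z$ may be interchanged. We do not know whether Theorem 2 holds for every $\varepsilon_0<1/2$, or whether its exponent $d-1$ can be raised to $d$ with constants free of $d$. Finally, the two estimators establish what is statistically possible. We have no efficient algorithm for them and have not tried them on data.

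## Appendix

### A.1. Proof of Proposition 1

Since the true decomposition is feasible, $\|\hat\Lambda\hat\Lambda'+\hat\Psi-\Sigma\|_F\le2p\delta$. Hence the off-diagonal part of $E=\hat\Lambda\hat\Lambda'-\Lambda\Lambda'$ has Frobenius norm at most $2p\delta$. Also $|E_{jj}|\le K+2p\delta$.

(a) For each $j$ there are disjoint sets $I,J$ of size $k$, not containing $j$, such that $\Sigma_{IJ}$ is invertible. Any matrix $A$ of rank at most $k$ with $A_{IJ}$ invertible satisfies $A_{jj}=A_{jJ}A_{IJ}^{-1}A_{Ij}$. This is a smooth function of off-diagonal entries, which proves the claim for small $\delta$. For larger $\delta$ it follows from the bounds above.

(b) Let $\lambda$ be the smallest eigenvalue of $\Lambda'\Lambda$, let $\Pi$ be the projection on the columns of $\Lambda$, and put $Q=I-\Pi$. Then $\|E\|_{\rm op}\le K+4p\delta\le5\lambda/64$ and $\Pi_{jj}\le K/\lambda\le1/64$. By the Cauchy–Schwarz inequality, the diagonal of $E-QEQ=\Pi E+QE\Pi$ has Euclidean norm at most $\|E\|_F/4$.

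The matrix $A=\hat\Lambda\hat\Lambda'$ has rank at most $k$, so $QEQ=QE\Pi(\Pi A\Pi)^{+}\Pi EQ$. This has Frobenius norm at most $\frac5{59}\|E\|_F$. Thus $\|E\|_F\le2p\delta+\frac12\|E\|_F$. ∎

### A.2. Proof of Theorem 1

**Lemma 1.** *Let $\mathcal Q$ be a compact set of complex polynomials $at+bt^2$, and fix $m$ and $c>0$. There are $M_0$ and $c_0>0$ with the following property. Let $Q_1,\hat Q_1,\dots,Q_m,\hat Q_m\in\mathcal Q$, where polynomials with different subscripts are at distance at least $c$. Then for all $M\ge M_0$ and all complex $\alpha_r,\hat\alpha_r$,*
$$\max_{t\in\{0,1/M,\dots,1\}}\Big|\sum_r\big(\alpha_re^{Q_r(t)}-\hat\alpha_re^{\hat Q_r(t)}\big)\Big|\ge c_0\max_r|\alpha_r|\,\|Q_r-\hat Q_r\|.$$

*Proof.* Write the sum as a combination of the functions $e^{\hat Q_r}$ and $f_r=(e^{Q_r}-e^{\hat Q_r})/\|Q_r-\hat Q_r\|$. The coefficient of $f_r$ is $\alpha_r\|Q_r-\hat Q_r\|$. If $Q_r=\hat Q_r$, take $f_r=te^{Q_r}$.

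If the lemma fails, there is a sequence of such combinations, with $M\to\infty$ and largest coefficient of modulus 1, whose maximum over the grid tends to zero. Along a subsequence the coefficients and polynomials converge, and the $f_r$ converge uniformly. The limit of $f_r$ is either a nonzero multiple of $e^{Q_r}-e^{\hat Q_r}$ with $Q_r\ne\hat Q_r$, or $Re^{\hat Q_r}$ with a nonzero polynomial $R$ such that $R(0)=0$. The limiting combination vanishes on $[0,1]$. This is impossible, because exponentials of distinct polynomials without constant term are linearly independent over the polynomials. ∎

By (3.1), the criterion (3.2) is at most $\beta_d+\Delta$ at the true values. So the true and the fitted sums in (3.2) differ by at most $D=2(\beta_d+\Delta)$. Fix $J$ and $v\in J$, and put $I=J\setminus v$. Let $\sigma$ and $\hat\sigma$ be the $v$th columns of $\Sigma$ and $\hat\Sigma$.

*Choice of frequencies.* For each $j\in I$, draw a list $F_j$ of $N=2^{d-1}+1$ numbers independently and uniformly from $\{1/M,2/M,\dots,1\}$. Let $W$ be the family of vectors supported in $I$ that are obtained by choosing, for each $j$, either 0 or a member of $F_j$. Let $W^+$ be the subfamily in which 0 is never chosen. We require that
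$$|\tau'w-\tilde\tau'\tilde w|\ge c/K \tag{A.1}$$
for different choices $w,\tilde w\in W$ and all $\tau,\tilde\tau\in\{\sigma,\hat\sigma\}$, and that
$$|(\sigma-\hat\sigma)'w|\ge c\max_{j\in I}|\sigma_{vj}-\hat\sigma_{vj}|\qquad(w\in W^+). \tag{A.2}$$
In each inequality, some drawn number enters the left-hand side with a coefficient whose modulus is at least the factor multiplying $c$. Conditionally on the other draws, the inequality fails with probability at most $2c+1/M$. The number of inequalities depends only on $d$. So for small $c=c(d)$ and large $M$, some draw satisfies all of them, and we fix it.

*Removing the terms in which $v$ is replaced.* Order $I$. We successively choose complex weights $\omega_j$ on $F_j$ with $\sum|\omega_j|=1$, such that
$$\sum_{w_A}\ \prod_{l\in A}\omega_l(w_l)\ \varphi_\vartheta(w_A)=0$$
for $\vartheta\in\{\theta,\hat\theta\}$ and every $A\subset I$ with last element $j$. Here each $w_l$ runs over $F_l$. This is possible because there are at most $2^{d-1}<N$ homogeneous linear equations for $\omega_j$.

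Evaluate the difference of the two sums at the vector that equals $w\in W^+$ on $I$ and $t$ at $v$. Multiply by $\omega(w)=\prod_j\omega_j(w_j)$ and sum over $w$. All terms with $v\notin A$ vanish, and what remains is
$$\Big|\sum_{w\in W}\big(\alpha_we^{Q_w(t)}-\hat\alpha_we^{\hat Q_w(t)}\big)\Big|\le D,\qquad Q_w(t)=(i\mu_v-\sigma'w)t-\tfrac12\sigma_{vv}t^2.$$
The polynomial $\hat Q_w$ is formed in the same way from $\hat\theta$. The coefficients do not depend on $t$, and $\alpha_w=\pi_J\,\omega(w)\varphi_\theta(w)$ for $w\in W^+$.

Some $w\in W^+$ has $|\omega(w)|\ge N^{1-d}$, and $|\varphi_\theta(w)|\ge e^{-Kd^2/2}$. By (A.1), Lemma 1 applies and gives $\pi_J\|Q_w-\hat Q_w\|\le CD$. With (A.2), this bounds the errors in $\mu_v$ and in $\sigma_{vj}$ for all $j\in J$. Since $v\in J$ was arbitrary, the theorem follows. ∎

### A.3. Set functions and acyclic orientations

We multiply functions on the subsets of a finite set by the rule
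$$(y*z)_S=\sum_{T\subset S}y_Tz_{S\setminus T}.$$
This is the multiplication of polynomials in commuting variables whose squares are zero. If $y_\emptyset=1$, then $\log y$ and all powers $y^\lambda$ are defined by finite series.

Let $\Gamma$ be a random graph with independent edges of probabilities $x_{jl}\ge x_0>0$. Let $a_S$ be the expected number of acyclic orientations of the induced graph $\Gamma[S]$, with $a_\emptyset=1$. Let $b_S$ be the expected number of those whose only source is a given vertex.

For a graph with $s\ge1$ vertices and chromatic polynomial $\chi$, the first count equals $(-1)^s\chi(-1)$ by Stanley [15]. The second equals $(-1)^{s-1}\chi'(0)$ by Greene and Zaslavsky [6]. In particular, it does not depend on the given vertex.

Now suppose that $m_S=c_S\prod_{\{j,l\}\subset S}(1-x_{jl})$, where $c_S=\prod_{j\in S}c_j$. Summing over colorings shows that $(m^\lambda)_S=c_S\,E\chi_{\Gamma[S]}(\lambda)$ for positive integers $\lambda$. Both sides are polynomials in $\lambda$, so the identity holds for all $\lambda$. Hence
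$$(m^{-1})_S=(-1)^{|S|}c_Sa_S,\qquad(\log m)_S=(-1)^{|S|-1}c_Sb_S. \tag{A.3}$$

**Lemma 2.** *There is a $C_1$, depending only on $x_0$, such that for distinct $j,l\in S$,*
$$a_S\ge x_0|S|\,a_{S\setminus j},\qquad b_S\le a_{S\setminus j},\qquad a_S\le C_1|S|\,b_S,\qquad 0\le\frac{\partial b_S}{\partial x_{jl}}\le\frac{C_1b_S}{|S|}.$$
*The first three inequalities also hold for $S=\{j\}$.*

*Proof.* Take an acyclic orientation of $\Gamma[S\setminus j]$ and a linear order compatible with it. Inserting $j$ at the different positions among its neighbors gives $1+\deg j$ different acyclic orientations. The degree is independent of $\Gamma[S\setminus j]$, and $1+E\deg j\ge x_0|S|$. This gives the first inequality.

An acyclic orientation whose only source is $j$ corresponds to an acyclic orientation $O$ of $\Gamma[S\setminus j]$ all of whose sources are adjacent to $j$. Therefore
$$b_S=E\sum_O\ \prod_{l\text{ source of }O}x_{jl}, \tag{A.4}$$
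which gives the second inequality.

The expected number of $O$ having $l$ as a source is $a_{S\setminus\{j,l\}}$. Normalize $E\sum_O$ to a probability. By the first inequality, the mean number of sources is then at most $1/x_0$. Jensen's inequality yields $b_S\ge x_0^{1/x_0}a_{S\setminus j}$.

Every acyclic orientation has a source, so $a_S\le\sum_ja_{S\setminus j}$, and the third inequality follows. Finally, (A.4) gives
$$0\le\frac{\partial b_S}{\partial x_{jl}}\le a_{S\setminus\{j,l\}}\le\frac{a_{S\setminus j}}{x_0(|S|-1)},$$
and the lower bound on $b_S$ completes the proof. ∎

### A.4. Proof of Theorem 2

All constants depend only on $K$. They do not depend on $\varepsilon_0\le1/2$, which is chosen last.

Let $f$ and $\hat f$ be the right-hand side of (4.1) at the true and the fitted values, so that $|f-\hat f|\le2\Delta$ on $\mathcal U$. Let $\delta$ be the largest absolute error among all entries of $\mu$ and $\Sigma$ and all rates. Let $\bar\varepsilon\le\varepsilon_0$ be the largest of the true and fitted rates. A dot denotes the derivative, at the true parameter, along the segment to the fitted one. Thus $\dot\Sigma=\hat\Sigma-\Sigma$, and so on.

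Put $x_0=1-e^{-1/K}$ and take $C_1$ from Lemma 2. Choose an integer $w_0\ge1$ such that
$$C_1Kw^2e^{-w^2/K}\le1/5\qquad\text{for all }w\ge w_0. \tag{A.5}$$
We take $M_1\ge2\max(w_0,K)$.

Fix $q$ with $2\le q\le d$. A *test* consists of a battery $I$ of size $q-1$, a variable $v\notin I$, and a vector $u\in\mathcal U$ with support $J=I\cup v$. We require that $1\le s_ju_j\le2w_0$ for $j\in I$, and that $t=u_v\in(0,1]$. Subsets of batteries are batteries. So for all $j\ne v$ there is such an $I$ that contains $j$ and not $v$.

For a given test and $S\subset J$, put
$$m_S=\varphi_\theta(u_S)\prod_{j\in S}(1-\varepsilon_j),\qquad z_S=g(u_S)\prod_{j\in S}\varepsilon_j,\qquad h_S=f(u_S),\qquad\kappa=\log m.$$
Define $\hat m,\hat z,\hat h$ from the fitted values. Then (4.1) says that $h=m*z$ and $\hat h=\hat m*\hat z$.

Along the segment the scatter matrix stays positive semidefinite, so $|m_T|\le1$ there. The first two derivatives of $m_T$ along the segment are therefore bounded by $C|T|^2\delta$ and $C|T|^4\delta^2$.

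**Step 1: the reciprocal of $m$.** On subsets of $I$, the function $m$ has the form of Section A.3, with
$$c_j=(1-\varepsilon_j)e^{i\mu_ju_j-\sigma_{jj}u_j^2/2},\qquad x_{jl}=1-e^{-\sigma_{jl}u_ju_l}\ge x_0.$$
The $|c_j|$ are at most 1 and bounded below by a positive constant. Extend $\Gamma$ to $J$ by joining $v$ to every vertex, and put $N_S=|c_{S\setminus v}|\,a_S$ for $S\subset J$. By Lemma 2 there is a constant $L$ such that $N_{S\setminus j}\le LN_S/|S|$ for all $j\in S$. Iterating this gives
$$\sum_{T\subset S,\ |T|=r}N_{S\setminus T}\le\frac{L^r}{r!}N_S. \tag{A.6}$$
For $S\subset I$, formula (A.3) and Lemma 2 also give
$$|(m^{-1})_S|=N_S,\qquad N_{S\cup v}\le CqN_S,\qquad N_I\le Cq|\kappa_I|. \tag{A.7}$$

Joining a vertex to all others turns $\chi(\lambda)$ into $\lambda\chi(\lambda-1)$. Hence $|(m^{-2})_S|=N_{S\cup v}$ for $S\subset I$. Expanding in the variable of $v$, whose square is zero, we get
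$$(m^{-1})_{S\cup v}=-\sum_{T\subset S}(m^{-2})_{S\setminus T}\,m_{T\cup v},\qquad\kappa_J=\sum_{T\subset I}(m^{-1})_{I\setminus T}\,m_{T\cup v}. \tag{A.8}$$
The first identity and (A.6) show that $|(m^{-1})_S|\le e^LN_S$ for all $S\subset J$. Using (A.6) again, we conclude that
$$|y_T|\le A(1+|T|)^4\ \text{ for all }T\quad\Longrightarrow\quad|(m^{-1}*y)_S|\le CAN_S. \tag{A.9}$$

**Step 2: eliminating the outliers.** Put $y=m^{-1}*(\hat m-m)$, so that $y_\emptyset=0$. Let $R_s$ be the largest value of $|y_S|/N_S$ over all tests and all $S\subset J$ of size $s$. Since $m^{-1}*(\hat h-h)=(1+y)*\hat z-z$, we have
$$y_S=\big(m^{-1}*(\hat h-h)\big)_S+z_S-\hat z_S-\sum_{\emptyset\ne T\subset S}\hat z_T\,y_{S\setminus T}.$$
Put $\rho=L\bar\varepsilon$ and $\rho_0=L\varepsilon_0$, and assume $\rho_0\le1/4$. By (A.6) with $r=s$ we have $N_S\ge s!/L^s$. Together with (A.6) and (A.9), this gives
$$R_s\le C_2\delta,\qquad R_s\le C_2\Delta+\frac{2\rho^s}{s!}+\sum_{r=1}^s\rho^rR_{s-r}.$$
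Let $s_0=q-\lceil\log_2q\rceil\ge1$. We claim that
$$R_s\le2C_2\Delta+C_2\delta(3\rho_0)^{s-s_0+1}+\frac{4(3\rho)^s}{s_0!}. \tag{A.10}$$
For $s<s_0$ this follows from $R_s\le C_2\delta$. For $s\ge s_0$ it follows by induction from the second inequality, because $\sum_{r\ge1}\rho^r\le1/3$ and $\sum_{r\ge1}3^{-r}=1/2$.

Now $\dot\kappa=m^{-1}*\dot m$. By Taylor's formula and (A.9), $|y_S-\dot\kappa_S|\le C\delta^2N_S$. Let $\eta$ be the largest value of $|\dot\kappa_I|/|\kappa_I|$ and $|\dot\kappa_J|/|\kappa_I|$ over all tests. Then (A.7) gives
$$\eta\le Cq^2(R_{q-1}+R_q+\delta^2). \tag{A.11}$$

**Step 3: recovering the parameters.** We show that $\delta\le Cq^4\eta$. Put $\nu_j=-\dot\varepsilon_j/(1-\varepsilon_j)$.

First regard $\kappa_J$ in (A.8) as a function of $t\in[0,1]$. It vanishes at $t=0$. Multiplication of the coefficient at $T$ by $\sum_{j\in T}\sigma_{vj}u_j$ is a derivation of the algebra. Therefore
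$$\partial_t\kappa_J\big|_{t=0}=-\ell\,\kappa_I,\qquad\ell=(1-\varepsilon_v)\sum_{j\in I}\sigma_{vj}u_j.$$
Both facts hold for all parameter values, so they may be differentiated along the segment.

We have $|\partial_t^2m_{T\cup v}|\le C(1+|T|)^2$ and $|\partial_t^2\dot m_{T\cup v}|\le C(1+|T|)^4\delta$. The derivative of $m^{-1}$ along the segment is $-m^{-2}*\dot m$. By (A.6) and (A.7), its coefficient at $S\subset I$ is at most $Cq\delta N_S$ in modulus. Hence (A.8) gives
$$|\partial_t^2\dot\kappa_J|\le Cq\delta N_I\le Cq^2\delta|\kappa_I|.$$
Expanding $\dot\kappa_J$ around $t=0$ and using $|\ell|\le Cq$, we find that $|\dot\ell|\le C\eta_1$, where
$$\eta_1=\eta/t+q\eta+q^2t\delta.$$
The value of $t$ is the same in all tests used below. Comparing two tests that differ only in having $|u_j|=1$ and $|u_j|=2$ yields
$$|\dot\sigma_{vj}+\nu_v\sigma_{vj}|\le C\eta_1\qquad\text{for all }v\ne j. \tag{A.12}$$

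Next fix a variable $j$ and a battery $I$ of size $q-1$ that contains it. Apply (A.12) to each pair in $I$ in both orders. Since the covariances within $I$ are at least $1/K$ in modulus, this gives
$$|\nu_l-\nu_j|\le C\eta_1,\qquad|\dot\sigma_{ll'}|\le K|\nu_j|+C\eta_1\qquad(l,l'\in I,\ l\ne l').$$
By (A.3),
$$\frac{\dot\kappa_I}{\kappa_I}=\sum_{l\in I}\Big(\nu_l+i\dot\mu_lu_l-\tfrac12\dot\sigma_{ll}u_l^2\Big)+\frac{\dot b_I}{b_I}. \tag{A.13}$$
If all $|u_l|$ equal $w\in\{w_0,2w_0\}$, then Lemma 2 and (A.5) give
$$|\dot b_I/b_I|\le C_1|I|\,w^2e^{-w^2/K}\max_{l\ne l'}|\dot\sigma_{ll'}|\le\tfrac15|I|\,(|\nu_j|+C\eta_1).$$
Take four times the real part of (A.13) at $w_0$, and subtract the real part at $2w_0$. The terms in $\dot\sigma_{ll}$ cancel, which leaves
$$3|I|\,(|\nu_j|-C\eta_1)\le5\eta+|I|\,(|\nu_j|+C\eta_1).$$
So $|\nu_j|\le C\eta_1$ for every $j$. By (A.12), also $|\dot\sigma_{vj}|\le C\eta_1$ for all $v\ne j$.

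Lemma 2 now gives $|\dot b_I/b_I|\le Cq\eta_1$ for every test. Comparing (A.13) at $|u_j|=1$ and $|u_j|=2$ bounds $|\dot\mu_j|$ and $|\dot\sigma_{jj}|$ by $Cq\eta_1$. Altogether
$$\delta\le Cq\eta_1=C(q\eta/t+q^2\eta+q^3t\delta).$$
Since $M=M_1d^3$, the grid contains a value $t$ between $1/(2M_1q^3)$ and $1/(M_1q^3)$. For a large enough $M_1$ the last term is at most $\delta/2$, and $\delta\le Cq^4\eta$ follows.

**Step 4: conclusion.** We have $1/s_0!\le q^{\lceil\log_2q\rceil}/q!\le(C/q)^q$. So Step 3, (A.10) and (A.11) give
$$\delta\le Cq^6\Big(\Delta+\delta^2+\delta(3\rho_0)^{\lceil\log_2q\rceil}\Big)+(C\bar\varepsilon/q)^{q-1}.$$
If $192\rho_0\le1$, then $q^6(3\rho_0)^{\lceil\log_2q\rceil}\le192\rho_0$. For small $\varepsilon_0$ the corresponding term can thus be absorbed on the left. Hence
$$\delta\le C_3q^6(\Delta+\delta^2)+(C_3\bar\varepsilon/q)^{q-1}\qquad(2\le q\le d). \tag{A.14}$$

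It remains to remove $\delta^2$. If $u$ has at most two nonzero entries, then $|\varphi_\theta(u)-\varphi_{\hat\theta}(u)|\le2\Delta+8\varepsilon_0$. Take these entries between $1/(2K)$ and $1/K$, so that the phases differ by at most $2<\pi$. Comparing moduli and phases then gives the crude bound $\delta\le C(\Delta+\varepsilon_0)$.

Suppose that $\Delta\le cd^{-12}$ for a small constant $c$. We show by induction on $q$ that $\delta\le1/(2C_3q^6)$. For $q=2$ this follows from the crude bound. If it holds for $q$, then (A.14) gives
$$\delta\le2C_3q^6\Delta+2(C_3\bar\varepsilon/q)^{q-1}. \tag{A.15}$$
For $q<d$ the right-hand side is at most $1/(2C_3(q+1)^6)$, provided $c$ and $\varepsilon_0$ are small. This holds uniformly in $q$, because $(q+1)^6q^{1-q}$ is bounded. So (A.15) holds for $q=d$.

Finally, $\bar\varepsilon\le2\max(\varepsilon,\delta)$. If $\delta\le\varepsilon$, then (A.15) gives (4.2). Otherwise, since $d\ge3$, the last term of (A.15) is at most $2C_3^2\varepsilon_0\delta\le\delta/2$, and (4.2) follows again. If $\Delta>cd^{-12}$, then (4.2) is trivial because $\delta\le2K$. ∎

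### A.5. Proof of Theorem 3

Let $J=\{1,\dots,d\}$. We now use set functions whose value at $S$ is a finite signed measure on $\mathbb R^S$, and we multiply values by the tensor product. Write $G_S$ for the marginals of $G$, and put $m_S=(1-\varepsilon)^{|S|}G_S$.

Let $\mathcal T$ be the Markov kernel that maps the distribution $Q$ of $Z$ to that of $X$ when $Y\sim G$. Define $\tilde{\mathcal T}$ likewise from $\tilde G$. Then $\mathcal TQ=(m*z)_J$ with $z_S=\varepsilon^{|S|}Q_S$, and this extends linearly to signed $Q$.

For a signed measure $H$, let $h$ be the set function of its marginals, and define
$$\mathcal RH=\varepsilon^{-d}(m^{-1}*h)_J.$$
Integrating out a coordinate obeys the product rule. It multiplies $h$ by 1 and $m$ by $1-\varepsilon$, so it multiplies $z=m^{-1}*h$ by $\varepsilon$. Hence $z_S=\varepsilon^{|S|}(\mathcal RH)_S$, which shows that $\mathcal T\mathcal RH=H$.

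The measure $(m^{-1})_S$ is a signed sum of subprobability measures, one for each ordered partition of $S$. There are at most $2^{|S|}|S|!$ such partitions. So $\mathcal R$ is a signed kernel of norm at most
$$\varepsilon^{-d}\sum_{s=0}^d\binom ds2^ss!\ \le\ e^{1/2}(2/\varepsilon)^d\,d!\ <\ (2d/\varepsilon)^d,$$
where we used $d!\le d^d/2$. The kernel $\tilde{\mathcal T}-\mathcal T$ has norm at most $\|G-\tilde G\|_1$. Therefore $\mathcal E=\mathcal R(\tilde{\mathcal T}-\mathcal T)$ has norm less than 1.

Let $|\mathcal E|$ be the total variation kernel of $\mathcal E$. Let $\tilde Q$ be the probability measure proportional to $\sum_{r\ge0}|\mathcal E|^rQ_0$, where $Q_0$ is any probability measure. Then $|\mathcal E|\tilde Q\le\tilde Q$, so $Q=\tilde Q+\mathcal E\tilde Q$ is nonnegative. Moreover,
$$\mathcal TQ=\mathcal T\tilde Q+(\tilde{\mathcal T}-\mathcal T)\tilde Q=\tilde{\mathcal T}\tilde Q.$$
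Since both kernels preserve total mass, $Q$ is a probability measure. ∎
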